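# A Simple Proof of Maximum Spark for Folded Arithmetic Sampling of the Discrete Sine Transform Type-I Even

Claude

*Autonomous unpublished manuscript*

***Abstract*—This note gives a simple proof of Domínguez-Jiménez's characterization of the universal folded arithmetic sequences for the Discrete Sine Transform Type-I even (DST1e) of order $N-1$. For a difference $1\le d<N$ and $2\le p<N$ samples, the measurement matrix has maximum spark if and only if $d$ and $2N$ are coprime. Necessity follows from one pair of opposite columns. Sufficiency follows from a dimension count: multiplying a signal by a cosine moves its first nonzero sample one place earlier without enlarging its support. The proof uses only the product-to-sum formula and the invertibility of the DST1e, and needs no polynomials, determinants or root counting. For $p=1$, the original statement needs a correction: the exact condition is that $d$ and $N$ are coprime.**

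***Index Terms*—Compressed sensing, spark, universal sampling pattern, DST, shift bound.**

## I. INTRODUCTION

Discrete sine and cosine transforms are standard real-valued counterparts of the Discrete Fourier Transform (DFT), so it is natural to ask which of their samples determine a sparse signal. A matrix with $p$ rows is said to have *maximum spark* when every $p$ of its columns are linearly independent. In that case, its measurements distinguish any two $s$-sparse signals with $2s\le p$ [1], and the sampling pattern is called *universal*.

For the even cosine transforms, the spark of the first rows was studied in [2], and arithmetic patterns for type I were given in [3]. For the DST1e of order $N-1$, Domínguez-Jiménez [4] introduced the *folded arithmetic sequence* (FAS) of difference $d$, and characterized its universality by the coprimality of $d$ and $2N$. Her proof counts the roots of a complex polynomial of degree $2p$. The classical Chebyshev polynomials [5] shorten that argument, but one must still check that certain nodes are distinct and then count roots or evaluate a Vandermonde determinant.

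In this note we remove those steps. We show that, for $d$ coprime to $2N$, if the first nonzero sample of a signal is the $k$-th, then its support carries $k$ linearly independent signals. We also merge the two cases of the necessity proof in [4] into one, and correct the statement for $p=1$.

The tools have earlier sources. Bounding a support by counting independent shifts is a technique for the DFT from coding theory, due to van Lint and Wilson [6] and related to the linear complexity method of Massey and Schaub [7]. The closest argument known to us is the derivation of the BCH bound in [8, Example 4.1]. The symmetric shift that we use in place of the ordinary one is familiar from Prony methods for sine and cosine sums [9], [10, Sec. 3.2]. Our contribution is to combine the two into a direct proof of the theorem of [4]. No result of [2]–[10] is assumed.

Section II recalls the sampling scheme, and Section III proves the theorem. Section IV gives an example and a comparison with other proofs, and Section V concludes.

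## II. THE FOLDED ARITHMETIC SEQUENCE

The DST1e matrix of order $N-1$ is

$$[\mathbf S_{1e}]_{k,n}=\sin\left(\frac{\pi kn}{N}\right),\qquad 1\le k,n\le N-1 .$$

Given integers $1\le d,p<N$, the measurement matrix $\mathbf A$ has entries

$$a_{m,n}=\sin\left(\frac{\pi dmn}{N}\right),\qquad 1\le m\le p,\quad 1\le n\le N-1. \tag{1}$$

If $dm$ is not a multiple of $N$, then $dm\equiv\pm m' \pmod{2N}$ for a unique $0<m'<N$, and row $m$ of $\mathbf A$ equals row $m'$ of $\mathbf S_{1e}$ up to sign. The indices $m'$ form the FAS of [4]. We work directly with Eq. (1).

**Remark 1:** The only property of the transform that we need is the textbook fact that $\mathbf S_{1e}$ is invertible [11]. For completeness, the $(k,l)$ entry of $4\,\mathbf S_{1e}^2$ is

$$\sum_{n=0}^{2N-1}2\sin\frac{\pi kn}{N}\sin\frac{\pi ln}{N}=\sum_{n=0}^{2N-1}\left(\cos\frac{\pi(k-l)n}{N}-\cos\frac{\pi(k+l)n}{N}\right)=2N\delta_{kl}.$$

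Here the terms $n$ and $2N-n$ agree, the terms $n=0,N$ vanish, and $\cos(\pi rn/N)$ sums to zero over this range unless $2N$ divides $r$.

## III. MAXIMUM SPARK IN THE DST1e DOMAIN

**Theorem:** *Let $1\le d,p<N$ be integers. For $p\ge2$, the matrix $\mathbf A$ of Eq. (1) has maximum spark if and only if $d$ and $2N$ are coprime. For $p=1$, it has maximum spark if and only if $d$ and $N$ are coprime.*

**Proof:** We begin with necessity for $p\ge2$. Suppose that $g=\gcd(d,2N)>1$. Since $2\le g\le d<N$, the integer $n=2N/g-1$ satisfies $1<n<N$. For every $m$,

$$a_{m,n}=\sin\left(2\pi m\,\frac dg-\frac{\pi dm}{N}\right)=-a_{m,1}.$$

So columns $1$ and $n$ are opposite, and the spark is not maximum.

For sufficiency, let $d$ and $2N$ be coprime. Take $\mathbf x\ne\mathbf 0$ with $\mathbf{Ax}=\mathbf 0$. We must show that $\mathbf x$ has more than $p$ nonzero components. Define the *samples* of any vector $\mathbf v$ as

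$$y_m(\mathbf v)=\sum_{n=1}^{N-1}v_n\sin\left(\frac{\pi dmn}{N}\right),\qquad m=0,1,2,\dots$$

As $dm$ runs through all residues modulo $2N$, the samples of $\mathbf x$ include every component of $\mathbf S_{1e}\mathbf x\neq\mathbf 0$. Hence there is a first index $k$ with $y_k(\mathbf x)\ne0$. We have $k>p$, because $y_0(\mathbf x)=0$ and $\mathbf{Ax}=\mathbf 0$.

Let $\mathbf D$ be the diagonal matrix with entries $2\cos(\pi dn/N)$. The formula $2\cos t\,\sin mt=\sin(m-1)t+\sin(m+1)t$ gives

$$y_m(\mathbf{Dv})=y_{m-1}(\mathbf v)+y_{m+1}(\mathbf v),\qquad m\ge1. \tag{2}$$

Thus, if the first nonzero sample of $\mathbf v$ has index $j\ge2$, that of $\mathbf{Dv}$ has index $j-1$. Therefore the vectors

$$\mathbf x,\ \mathbf{Dx},\ \dots,\ \mathbf D^{k-1}\mathbf x$$

have their first nonzero samples at $k,k-1,\dots,1$. Their sample sequences are in echelon form, so these $k$ vectors are linearly independent. Since $\mathbf D$ is diagonal, they all vanish outside the support of $\mathbf x$. That support therefore has at least $k>p$ elements.

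Finally, for $p=1$, maximum spark means that no entry $\sin(\pi dn/N)$ is zero. Equivalently, $N\nmid dn$ for all $0<n<N$, that is, $\gcd(d,N)=1$. $\square$

**Remark 2:** In [4], the criterion $\gcd(d,2N)=1$ is stated for $p=1$ as well. It is sufficient in that case, but not necessary: $N=3$, $d=2$ gives $\mathbf A=(\sqrt3/2,\,-\sqrt3/2)$, which has maximum spark. The theorem above contains every case in which the statement of [4] is true, and corrects the others.

**Corollary:** *If $1\le d,p<N$ and $\gcd(d,2N)=1$, the FAS consists of $p$ different indices and is universal for the DST1e. In particular, taking $d=1$, the first $p$ rows of $\mathbf S_{1e}$ have maximum spark.*

Indeed, $\mathbf A$ has rank $p$, so none of its rows is null and no two agree up to sign. The distinctness of the indices, proved separately in [4], thus follows from the theorem.

## IV. EXAMPLE AND COMPARISON

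### A. Example

Let $N=6$, $d=5$ and $p=2$, so that the FAS is $\{5,2\}$ and $\mathbf D=\operatorname{diag}(-\sqrt3,1,0,-1,\sqrt3)$. The signal $\mathbf x=(1,0,-1,0,1)$ satisfies $\mathbf{Ax}=\mathbf 0$, and Eq. (2) produces the following staircase.

| Vector | Components | $y_1$ | $y_2$ | $y_3$ |
|---|---|---|---|---|
| $\mathbf x$ | $(1,0,-1,0,1)$ | 0 | 0 | **3** |
| $\mathbf{Dx}$ | $(-\sqrt3,0,0,0,\sqrt3)$ | 0 | **3** | 0 |
| $\mathbf D^2\mathbf x$ | $(3,0,0,0,3)$ | **3** | 0 | 6 |

The three vectors are independent and vanish outside $\{1,3,5\}$, so the count in the proof is sharp here.

### B. Comparison with other proofs

We know three other routes to sufficiency. Write $t_n=\pi dn/N$.

1) The proof in [4] converts a dependence among the rows of a $p\times p$ submatrix into a polynomial of degree $2p$. It uses the antisymmetry of the coefficients to pair the roots $e^{\pm it_n}$, checks that they are distinct and nonreal, and adds the root $1$.

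2) The shortest route previously known to us is the classical one. It starts from $\sin mt=\sin t\;U_{m-1}(\cos t)$, where the Chebyshev polynomial $U_{m-1}$ has degree exactly $m-1$ [5]. One checks that every $\sin t_n$ is nonzero and that the $\cos t_n$ are pairwise distinct. One then changes polynomial basis and applies Vandermonde's determinant or the bound on the number of roots.

3) One can extend the signal to an odd vector of length $2N$ and invoke the BCH bound for its DFT. A similar reduction for a cosine transform appears in [12, Appendix A]. This moves the work into that bound, which must then be proved.

The first two routes require auxiliary polynomials, a theorem on their roots or determinants, and an arithmetic analysis of the nodes. The third requires a second transform and its own spark theorem. In Section III, the trigonometric identity that generates the Chebyshev polynomials is applied directly to the samples, and the remaining steps are replaced by the invertibility of the transform and an echelon form. The nodes are never compared, and coprimality enters only once, to say that the multiples of $d$ cover all residues.

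For necessity, [4] treats even $d$ and $\gcd(d,N)>1$ by separate arguments. The single column $n=2N/\gcd(d,2N)-1$ covers both.

## V. CONCLUSIONS

For $1\le d<N$ and $2\le p<N$, the FAS measurement matrix of the DST1e has maximum spark exactly when $\gcd(d,2N)=1$. We have derived this theorem of [4] from one pair of opposite columns and one dimension count, using only the product-to-sum formula and the invertibility of the transform. For a single sample, the exact condition is $\gcd(d,N)=1$.
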